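# Line Flow Concentration Inequalities for Well-Conditioned Random Power Networks of Arbitrary Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the solution of a linear power flow model fluctuates when the line admittances are independent, bounded, complex random variables. The topology and the injections are arbitrary. We assume that the inverse of the normalized admittance matrix has norm at most $\kappa$ on an event of probability at least $1/2$. Conditionally on this event, the normalized vector of all voltage drops and line flows is sub-Gaussian. Its sub-Gaussian norm is at most $C_\kappa\Lambda$, where $\Lambda$ is the largest product of a line's uncertainty and its mean loading. The constant $C_\kappa$ is large, but depends only on $\kappa$. If the event is almost sure, the norm is also at least $\Lambda/(12\kappa)$, so a single line determines it up to factors depending on $\kappa$. Under additional smallness conditions, we deduce a security certificate computed from the mean network. We also deduce high-probability solvability of the AC power flow equations with constant-power buses, provided an averaged equation is solvable and the loading and fluctuations are small enough.

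## I. Introduction

Line parameters are known only approximately, and lines fail or are switched. Both effects make the admittance matrix of a power network random. Talkington et al. [1] proposed to study this matrix with concentration inequalities, and bounded its operator norm in terms of a nodal criticality. Their stated aim is to follow the randomness through the power flow equations. The first item of their future work is a tail bound for the largest line flow under random contingencies.

An operator norm alone is too coarse for this purpose. Operating limits apply to individual lines, and a flow is one coordinate of the solution of a random linear system. A norm bound controls that coordinate through the energy of the whole network, which can lose a factor $\sqrt m$ on a network with $m$ lines. We show that this loss can be removed for independent admittances, on every topology.

*a) Proposed Approach:* Consider $n$ buses with unknown voltages $u\in\mathbb C^n$, together with reference buses or a ground whose voltages are prescribed. There are $m$ possible lines, and parallel lines and shunts are allowed. The reduced incidence matrix $A\in\{-1,0,1\}^{m\times n}$ has rows $a_l^\top$ and full column rank. The admittances $w_l\in\mathbb C$ are independent, and $|w_l|\le\beta_l$ for deterministic $\beta_l>0$. Put
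$$
Y=A^\top\operatorname{diag}(w)A,\qquad L=A^\top\operatorname{diag}(\beta)A .
$$
The voltage drops $d$ and line flows $f$ solve
$$
d=Au+d^0,\qquad f=\operatorname{diag}(w)\,d,\qquad A^\top f=\iota . \tag{1}
$$
The injections $\iota\in\mathbb C^n$ are deterministic, as is the vector $d^0\in\mathbb C^m$, which carries the reference voltages.

System (1) is the phasor circuit equation. With real data it is the DC power flow. If $d^0=0$ and $\iota$ is the conjugate power injection, it is the linear coupled power flow model treated in [1], which includes LinDistFlow.

*b) Contributions:* Chance constraints and concentration bounds are well developed for random injections, in which DC flows are linear [2], [3]. Random admittances are harder because simultaneous outages interact [4]. Uncertain couplings have been treated by worst-case criteria, as in [5]. For random resistor networks, variance bounds are known for the effective resistance [6], [7], including on general graphs.

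The closest results on the flows themselves come from stochastic homogenization. There, spatial averages of the field and the flux fluctuate at the central limit scale, with nearly Gaussian tails. See [8]–[10], and [11] for a recent account. Those results use a stationary medium and elliptic regularity on $\mathbb Z^d$ or $\mathbb R^d$, and a power network has neither. We know of no earlier size-independent bound of the following kind for arbitrary networks.

1. *A two-sided fluctuation law.* Under a conditioning assumption, the most critical line bounds the sub-Gaussian norm of the whole network state, up to a factor depending only on the conditioning. A reverse bound holds when the assumption holds almost surely. The uncertainty need not be small (Theorem 1).
2. *A certificate from one power flow.* If the uncertainty and an explicit variance-weighted sum of distribution factors are small, the mean network predicts all line loadings (Theorem 2).
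3. *AC solvability.* For constant-power buses, suppose that the AC equation for the mean impedance matrix has a solution. Under conditions on the loading and the fluctuations, the random AC equations have a nearby solution with high probability (Theorem 3).

Section II states the fluctuation law, and Sections III and IV give its two applications. Section V tests the bounds on exactly solvable networks. Section VI discusses limitations.

## II. Bounding the Fluctuations of Line Flows

The letters $C,c$ denote positive absolute constants that may change between occurrences. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\operatorname{conj}$ is entrywise conjugation.

**Definition II.1** (Network state). The normalized admittances, drops and flows are
$$
\omega_l=w_l/\beta_l,\qquad x_l=\sqrt{\beta_l}\,d_l,\qquad y_l=f_l/\sqrt{\beta_l}=\omega_lx_l .
$$
The *network state* is $z=(x,y)\in\mathbb C^{2m}$, and $|x_l|$ is the *loading* of line $l$. Define also
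$$
U=\operatorname{diag}(\beta)^{1/2}AL^{-1/2},\qquad N(\omega)=U^\top\operatorname{diag}(\omega)U=L^{-1/2}YL^{-1/2},
$$
and $\Gamma(\omega)=UN(\omega)^{-1}U^\top$ when the inverse exists.

Thus $|x_l|^2$ is the apparent power that an admittance of modulus $\beta_l$ absorbs under the drop $d_l$. We have $U^\top U=I$, $\|N(\omega)\|\le1$ and $\Gamma^\top=\Gamma$.

**Assumption 1** (Conditioning). There are $\kappa\ge1$ and a Borel set $\mathcal G$ of values of $\omega$, with $\Pr(\mathcal G)\ge1/2$, on which $N(\omega)$ is invertible and $\|N(\omega)^{-1}\|\le\kappa$.

We write $\Pr_{\mathcal G}$ and $\mathsf E_{\mathcal G}$ for conditioning on $\mathcal G$. A bar denotes a conditional mean, as in $\bar z=\mathsf E_{\mathcal G}z$. The assumption can be checked for both kinds of uncertainty considered in [1].

- *Uncertain parameters.* Suppose that $\operatorname{Re}(e^{\mathrm j\phi}w_l)\ge\beta_l/\kappa$ for all $l$ and a fixed angle $\phi$. Then $|h^*Nh|\ge\|h\|^2/\kappa$ for all $h$, so we may take $\Pr(\mathcal G)=1$.
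- *Uncertain contingencies.* Let line $l$ be closed with probability $\mathfrak p_l$. When closed, let it have a resistive-inductive admittance of modulus $\beta_l$. Taking $\phi=\pi/4$ shows that $\|N^{-1}\|\le\kappa$ whenever
$$
\sum_{l\text{ closed}}\beta_la_la_l^\top\succeq\sqrt2\,L/\kappa .
$$
This always holds if the lines that never fail already satisfy it. Alternatively, suppose that all $\mathfrak p_l\ge1/2$, and let $\tau=\max_l\beta_la_l^\top L^{-1}a_l$. The matrix Chernoff bound [12] then gives $\kappa=4\sqrt2$ with $\Pr(\mathcal G^c)\le ne^{-1/(16\tau)}$.

Our starting point is a form of the resolvent identity.

**Lemma 1.** *Let $\|\omega\|_\infty,\|\omega'\|_\infty\le1$, with $N(\omega)$ and $N(\omega')$ invertible. Then*
$$
x(\omega)-x(\omega')=\Gamma(\omega)\operatorname{diag}(\omega'-\omega)\,x(\omega'). \tag{2}
$$
*Moreover, for $v=(v_1,v_2)\in\mathbb C^{2m}$,*
$$
v^\top\big(z(\omega)-z(\omega')\big)=\sum_lT_l(\omega)\,(\omega'_l-\omega_l)\,x_l(\omega'), \tag{3}
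$$
*where $T(\omega)=\Gamma(\omega)\big(v_1+\operatorname{diag}(\omega)v_2\big)-v_2$.*

*Proof.* By (1), $x(\omega)-x(\omega')=Uh$ for some $h$, and $U^\top y(\omega)=U^\top y(\omega')$. Also,
$$
y(\omega)-y(\omega')=\operatorname{diag}(\omega)\big(x(\omega)-x(\omega')\big)-\operatorname{diag}(\omega'-\omega)x(\omega'). \tag{4}
$$
Multiplying by $U^\top$ gives $N(\omega)h=U^\top\operatorname{diag}(\omega'-\omega)x(\omega')$, which is (2). Identity (3) follows from (2), (4) and $\Gamma^\top=\Gamma$. ∎

### A. An illustrative example: The peak loading

In (2), the sensitivity is evaluated at one realization and the loading at the other. This separation already gives a bound with explicit constants.

**Proposition 1.** *Under Assumption 1, suppose that the support of each $\omega_l$ has diameter at most $\delta_\infty$. If $\mathcal S=\mathcal G\cap\{\|x\|_\infty\le M\}$ has positive probability, then for $t>0$,*
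$$
\Pr\big(\mathcal G\cap\{\|x\|_\infty>M(1+\kappa\delta_\infty t)\}\big)\le e^{-t^2/4}/\Pr(\mathcal S).
$$

*Proof.* Work on the product of the supports, and let
$$
\rho_{\mathcal S}(\omega)=\sup_{\alpha\ge0,\ \|\alpha\|\le1}\ \inf_{\omega'\in\mathcal S}\ \sum_l\alpha_l1\{\omega_l\ne\omega'_l\}.
$$
Talagrand's inequality [13] states that $\Pr(\mathcal S)\Pr(\rho_{\mathcal S}\ge t)\le e^{-t^2/4}$. On $\mathcal G$, every row of $\Gamma(\omega)$ has norm at most $\kappa$. Hence (2) gives $\|x(\omega)\|_\infty\le M(1+\kappa\delta_\infty\rho_{\mathcal S}(\omega))$. ∎

This proposition requires a bound $M$ on the typical peak, which is the quantity we want to estimate. The main theorem requires only the mean loadings of individual lines.

### B. Arbitrary independent admittances

For a complex random variable $X$, let
$$
\|X\|_{\psi_2}=\inf\{\lambda>0:\mathsf E\,e^{|X|^2/\lambda^2}\le2\}.
$$
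Then $\Pr(|X|>t\|X\|_{\psi_2})\le2e^{-t^2}$. We use the standard equivalent descriptions of this norm by tails, moments and, for centered variables, moment generating functions [14, Sec. 2.5].

**Definition II.2** (Line criticality and fluctuation scale). The *uncertainty* of line $l$ is $\delta_l=\|\omega_l-\mathsf E\omega_l\|_{\psi_2}$, computed without conditioning. Put $\delta=\max_l\delta_l$ and
$$
\Lambda_p=\max_l\,\delta_l\big(\mathsf E_{\mathcal G}|x_l|^p\big)^{1/p},\qquad p\ge1 .
$$
The *maximum line criticality* is $\Lambda=\Lambda_1$. The *fluctuation scale* of the network is
$$
\varsigma=\sup_{v\in\mathbb C^{2m},\ \|v\|=1}\big\|v^\top(z-\bar z)\big\|_{\psi_2},
$$
computed under $\Pr_{\mathcal G}$.

Always $\delta_l\le3$. A relative parameter error of at most $\epsilon$ gives $\delta_l\le C\epsilon$. An outage probability $1-\mathfrak p_l\le1/2$ gives $\delta_l\le C/\sqrt{\log(1/(1-\mathfrak p_l))}$.

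**Theorem 1** (Concentration of the network state). *Consider (1) with independent admittances $|w_l|\le\beta_l$, under Assumption 1. Let $p=128\kappa^2$.*

*(a) With $C_\kappa=(2\kappa)^{C\kappa^2}$,*
$$
\varsigma\le C\kappa^3\Lambda_p\le C_\kappa\Lambda .
$$

*(b) If $\Pr(\mathcal G)=1$, then*
$$
\frac{\Lambda}{12\kappa}\le\varsigma\le C_\kappa\Lambda .
$$

*(c) If $\delta\le c\kappa^{-4}$, then $\varsigma\le C\kappa^3\max_l\delta_l|\bar x_l|$.*

The proof appears in Appendices A–C.

To explain the idea, we couple a realization $\omega$ in a large deviation event to a typical realization $\omega'$, and apply (3). The difficulty is that the sensitivity $T(\omega)$ might concentrate on exactly those lines where $x(\omega')$ is unusually large. We show that every event supports a probability measure, of comparable entropy, under which $T$ is controlled by a deterministic square-summable profile. The measure is found by reweighting with products of sensitivities. Every product that we need is a polynomial, so its moments can be bounded without reference to the graph.

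**Corollary 1** (All flows and voltages). *In the setting of Theorem 1, let $R_i=(L^{-1})_{ii}$ and $0<\varepsilon<1$. With probability at least $1-\Pr(\mathcal G^c)-\varepsilon$, all lines $l$ and buses $i$ satisfy*
$$
|f_l-\bar f_l|\le C_\kappa\Lambda\sqrt{\beta_l\log(4m/\varepsilon)},\qquad
|u_i-\bar u_i|\le C_\kappa\Lambda\sqrt{R_i\log(4m/\varepsilon)} .
$$

*Proof.* We have $f_l=\sqrt{\beta_l}\,y_l$ and $u-\bar u=L^{-1/2}U^\top(x-\bar x)$. Row $i$ of $L^{-1/2}U^\top$ has norm $\sqrt{R_i}$. Take a union bound over $m+n\le2m$ variables. ∎

*Remark.* The proofs use only that $A$ is real and has full column rank. Theorem 1 therefore also applies to any weighted least-squares problem whose independent bounded weights satisfy Assumption 1.

## III. The Mean-Admittance Model: A Certificate from One Power Flow

Theorem 1 is stated in terms of averages of the random solution. In practice one often solves a single network, with each admittance replaced by its mean. The next result says when this suffices. Put
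$$
\omega^\circ=\mathsf E\omega,\qquad x^\circ=x(\omega^\circ),\qquad\Gamma^\circ=\Gamma(\omega^\circ),\qquad\sigma_l^2=\mathsf E|\omega_l-\omega_l^\circ|^2 .
$$
The entries of $\Gamma^\circ$ are rescaled line-to-line distribution factors. For contingencies, $\sigma_l^2=\mathfrak p_l(1-\mathfrak p_l)$ is a normalized version of the contingency factor of [1].

**Theorem 2** (Security from the mean network). *In the setting of Theorem 1, suppose also that $\|N(\omega^\circ)^{-1}\|\le\kappa$. Define*
$$
\Delta=\max_e\sum_l|\Gamma^\circ_{el}|\,\sigma_l^2+m\Pr(\mathcal G^c).
$$
*If $\delta\le c\kappa^{-4}$ and $\Delta\le c\kappa^{-2}$, then for every $t>0$,*
$$
\|x-x^\circ\|_\infty\le C\big(\kappa^2\Delta+\kappa^3\delta t\big)\|x^\circ\|_\infty
$$
*with probability at least $1-\Pr(\mathcal G^c)-2me^{-t^2}$.*

The proof appears in Appendix D.

Since $|f_l|\le\sqrt{\beta_l}\,|x_l|$, this gives a computable tail bound for the largest line flow, of the kind proposed in [1, Sec. VI-A]. A worst-case argument from (2) would require $\sum_l|\Gamma^\circ_{el}|\sup|\omega_l-\omega^\circ_l|$ to be small. Theorem 2 replaces the amplitudes in this sum by variances. For a rare outage the amplitude is close to one, while the variance is close to the outage probability.

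## IV. Application: Solvability of the AC Power Flow Equations

Let the $n$ buses have constant complex power injections $s\in\mathbb C^n$. The AC power flow equations are
$$
A^\top\operatorname{diag}(w)(Au+d^0)=\iota(u),\qquad\iota_i(u)=\operatorname{conj}(s_i/u_i). \tag{5}
$$
We compare them with one deterministic equation, built from the mean *impedance* matrix:
$$
\bar u=\mathsf E_{\mathcal G}[Y^{-1}]\,\iota(\bar u)-\mathsf E_{\mathcal G}\big[Y^{-1}A^\top\operatorname{diag}(w)d^0\big]. \tag{6}
$$

**Theorem 3** (AC solvability and concentration). *Let the admittances be as in Theorem 1, and let $\bar u$ solve (6) with no zero entry. Let $\bar z$ and $\varsigma\le C_\kappa\Lambda$ refer to the linear system (1) with injection $\iota(\bar u)$. Set*
$$
D=\operatorname{diag}\big(|s_i|/|\bar u_i|^2\big),\qquad K=L^{-1/2}DL^{-1/2},
$$
*and, for $t>0$,*
$$
\eta=C\varsigma\Big(t+\kappa\sqrt{\|K\|\operatorname{tr}K}\Big).
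$$
*Suppose that $\|K\|\le1/(8\kappa)$ and $\eta\sqrt{R_i}\le|\bar u_i|/2$ for all $i$. Then, with probability at least $1-\Pr(\mathcal G^c)-7me^{-t^2}$, system (5) has a solution $u^{\rm ac}$, with network state $z^{\rm ac}$, such that*
$$
|u^{\rm ac}_i-\bar u_i|\le\eta\sqrt{R_i}\quad\text{for all }i,\qquad\|z^{\rm ac}-\bar z\|_\infty\le\eta .
$$

*Proof.* Let $\bar u+g$ solve (1) with injection $\iota(\bar u)$, and let $z$ be its state. By (6), $\mathsf E_{\mathcal G}g=0$. Every unit linear functional of $X=L^{1/2}g=U^\top(x-\bar x)$ has $\psi_2$-norm at most $\varsigma$.

We use the following inequality from [15]. Suppose that a real random vector $V$ satisfies $\mathsf Ee^{\alpha^\top V}\le e^{\sigma^2\|\alpha\|^2/2}$ for all $\alpha$, and let $\Sigma\succeq0$. Then
$$
V^\top\Sigma V\le\sigma^2\big(\operatorname{tr}\Sigma+2t\sqrt{\operatorname{tr}\Sigma^2}+2t^2\|\Sigma\|\big)
$$
with probability at least $1-e^{-t^2}$.

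Apply this to $V=(\operatorname{Re}X,\operatorname{Im}X)$ and $\Sigma=K\oplus K$, and take a union bound over the coordinates of $g$ and $z$. Outside a set of $\Pr_{\mathcal G}$-probability $(1+2n+4m)e^{-t^2}\le7me^{-t^2}$, we obtain
$$
\|D^{1/2}g\|\le C\varsigma\big(\sqrt{\operatorname{tr}K}+t\|K\|^{1/2}\big),\qquad|g_i|\le t\varsigma\sqrt{R_i},\qquad\|z-\bar z\|_\infty\le t\varsigma. \tag{7}
$$

Fix a realization in $\mathcal G$ that satisfies (7). We use a fixed-point formulation, as in [16]. Let $Q$ project each coordinate onto the disc $|u_i-\bar u_i|\le|\bar u_i|/2$, and define
$$
\Phi(h)=Y^{-1}\big[\iota(Q(\bar u+g+h))-\iota(\bar u)\big],\qquad\|h\|_L=\|L^{1/2}h\| .
$$
On these discs, $|\iota_i(u)-\iota_i(u')|\le4D_{ii}|u_i-u_i'|$. If vectors $b,b'$ satisfy $|b_i|\le4D_{ii}|b_i'|$ for all $i$, then
$$
\|Y^{-1}b\|_L=\|N^{-1}L^{-1/2}b\|\le4\kappa\|K\|^{1/2}\|D^{1/2}b'\| .
$$
Also $\|D^{1/2}h\|\le\|K\|^{1/2}\|h\|_L$. Hence $\Phi$ is a contraction for $\|\cdot\|_L$, with constant $4\kappa\|K\|\le1/2$. Its fixed point satisfies
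$$
\|h\|_L\le2\|\Phi(0)\|_L\le8\kappa\|K\|^{1/2}\|D^{1/2}g\|\le C\varsigma\Big(t+\kappa\sqrt{\|K\|\operatorname{tr}K}\Big).
$$

Choose the constant in $\eta$ so that $t\varsigma+\|h\|_L\le\eta$. Since $|h_i|\le\sqrt{R_i}\|h\|_L$, we have $|g_i+h_i|\le\eta\sqrt{R_i}\le|\bar u_i|/2$. The projection is therefore inactive, and $u^{\rm ac}=\bar u+g+h$ solves (5). Finally, $x^{\rm ac}-x=UL^{1/2}h$ and $|\omega_l|\le1$, so $\|z^{\rm ac}-z\|_\infty\le\|h\|_L$. ∎

The quantity $\operatorname{tr}K=\sum_i|s_i|R_i/|\bar u_i|^2$ is the sum of the inverse short-circuit ratios of the buses, computed from $L$. If $\kappa^2\|K\|\operatorname{tr}K\le t^2$, the nonlinearity changes the linear error bound by only an absolute factor.

## V. Validation on Exactly Solvable Networks

### A. Bound Evaluation

Take a hub bus $0$, buses $1,\dots,k$, and a reference at voltage zero. A fixed line $e$ of admittance $k$ joins the hub to the reference. Each bus $i\ge1$ has a fixed unit line to the reference. It also has a unit line to the hub, closed with a fixed probability $\mathfrak p\in(0,1)$. Let $\beta_l$ be the admittance of line $l$ when closed. Inject $2$ at each bus $i\ge1$, and withdraw $\gamma k$ at the hub, where $\gamma\in[0,1]$.

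The inequality $(u_i-u_0)^2\le2u_i^2+2u_0^2$ gives $L\preceq3Y$. So Assumption 1 holds with $\kappa=3$ and $\Pr(\mathcal G)=1$. If $J$ uncertain lines are closed, then
$$
u_0=\frac{J-\gamma k}{k+J/2},\qquad x_e=\sqrt k\,u_0. \tag{8}
$$
The loading of each uncertain line lies in $[1/2,3]$, so $\Lambda$ is of order one.

*Gain over norm bounds.* Let $\gamma=\mathfrak p$. By (8), $x_e$ converges in law to a nondegenerate Gaussian, and Theorem 1 gives the correct order of its fluctuations. Its worst-case value is of order $\sqrt m$. The perturbation bound $\|x-x^\circ\|\le\kappa\|N-\mathsf EN\|\,\|x^\circ\|$ is also of order $\sqrt m$, even if the operator norm is known exactly.

*The logarithm is needed.* Take $k$ independent copies of this network that share the reference. Then $\kappa$ and $\Lambda$ are unchanged. By (8), the expected largest deviation is at least a constant times the expected maximum of $k$ standardized binomials, minus a constant. This is of order $\sqrt{\log m}$, matching Corollary 1.

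### B. Discussion

*The mean network can be misleading.* Let $\gamma=2\mathfrak p/(1+\mathfrak p)$. The mean-admittance network then has $x_e^\circ=0$ and $\|x^\circ\|_\infty\le2$. However, (8) gives
$$
\frac{x_e}{\sqrt k}\longrightarrow-\frac{\mathfrak p(1-\mathfrak p)}{(1+\mathfrak p)(1+\mathfrak p/2)}\qquad\text{in probability.}
$$
A line that is idle in the mean network thus has loading of order $\sqrt m$, for any fixed positive outage probability. The center $\bar x$ in Theorem 1 cannot be replaced by $x^\circ$, and a term such as $\Delta$ is needed in Theorem 2.

*Conditioning is needed.* Join one bus to the reference by a fixed line of admittance $\epsilon$ and by a unit line that fails with probability $\epsilon$. Inject one unit, and let $\mathcal G$ contain both outcomes. The loading of the second line has mean at most $2$ and variance of order $1/\epsilon$. So $C_\kappa$ cannot be bounded independently of $\kappa$.

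## VI. Conclusions

For independent bounded admittances, a bound on the normalized inverse admittance matrix implies Gaussian concentration of every drop and flow in (1). When that bound holds almost surely, the most critical line determines the fluctuation scale of the whole state, up to factors depending only on $\kappa$. Spectral concentration is therefore needed only at constant relative accuracy, to verify Assumption 1.

### A. Limitations and Future Work

*1) Constants.* The constants in Theorems 1–3 are not optimized and are too large for direct operational use. We do not know whether $C_\kappa$ can be polynomial in $\kappa$.

*2) Islanding and dependence.* Islanded realizations lie outside $\mathcal G$, so the results do not apply when islanding is likely. Correlated and cascading outages are not covered.

*3) Further AC models.* Theorem 3 treats constant-power and fixed-phasor buses, and its error includes a trace term. Buses that regulate only their voltage magnitude remain to be treated.

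## Appendix

Let $\mu=\bigotimes_l\mu_l$ be the law of $\omega$. For a probability measure $\nu\ll\mu$, write $\mathrm{KL}(\nu)=\int\log(d\nu/d\mu)\,d\nu$.

### A. A change of measure inside an arbitrary event

For a polynomial $F(\zeta,\zeta')$ in $2m$ complex variables, put $\hat F(\omega)=F(\omega,\operatorname{conj}\omega)$. Let $\mathbb D\subset\mathbb C^{2m}$ be the closed polydisc of radius $10$. The first lemma is a hypercontractive inequality that does not depend on the laws $\mu_l$. Its tensorization step is the usual one [17].

**Lemma 2.** *Every countable family of polynomials satisfies*
$$
\sum_i\|\hat F_i\|_{L^8(\mu)}^2\le\sup_{\mathbb D}\sum_i|F_i|^2 .
$$

*Proof.* It suffices to construct one probability measure $\tilde\mu$ on $\mathbb D$ such that
$$
\|\hat F\|_{L^8(\mu)}\le\|F\|_{L^2(\tilde\mu)}\qquad\text{for every polynomial }F. \tag{9}
$$

First let $m=1$. Given $\omega$, draw $\zeta$ and $\zeta'$ independently on the circle of radius $10$, using the Poisson kernels at $\omega$ and $\operatorname{conj}\omega$. Let $\tilde\mu$ be the resulting law of $(\zeta,\zeta')$. The Poisson formula gives $\mathsf E_{\tilde\mu}F=\mathsf E_\mu\hat F$. Since $|\omega|\le1$, the density of $\tilde\mu$ with respect to the uniform measure on the torus is at least $(9/11)^2$.

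Write $F=\sum_{j,k}c_{jk}(\zeta/10)^j(\zeta'/10)^k$. Its variance under the uniform measure is $V=\sum_{(j,k)\ne(0,0)}|c_{jk}|^2$, so $V\le(11/9)^2\operatorname{Var}_{\tilde\mu}F$. By Cauchy–Schwarz,
$$
|\hat F-c_{00}|^2\le\big((1-10^{-2})^{-2}-1\big)V\le0.021\,V .
$$
Hence $|\hat F-\mathsf E\hat F|^2\le0.084\,V\le\frac17\operatorname{Var}_{\tilde\mu}F$ pointwise.

For complex $X\in L^r$ with $2\le r<\infty$, one has $\|X\|_r^2\le|\mathsf EX|^2+(r-1)\|X-\mathsf EX\|_r^2$ [18]. Taking $r=8$ proves (9) for one line.

For general $m$, let $\tilde\mu$ be the product of these measures, and use induction. Fix $\omega_m$ and apply (9) in the other coordinates. By Minkowski's integral inequality, moving the $L^8(\mu_m)$ norm inside the resulting $L^2$ norm gives an upper bound. Now apply the one-line inequality. ∎

The next lemma is the main step. It resembles the pinning arguments used to reduce correlations, such as [19]. Here we reweight by polynomials instead of conditioning on coordinates.

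**Lemma 3.** *Let $(F_i)$ be a countable family of polynomials with $\sum_i|F_i|^2\le1$ on $\mathbb D$. Let $S$ be an event with $\mu(S)=e^{-q}>0$. There is a probability measure $\nu\ll\mu$ with $\nu(S)=1$ such that*
$$
\mathrm{KL}(\nu)\le2q+3,\qquad\sum_i\|\hat F_i\|_{L^4(\nu)}^2\le4 .
$$

*Proof.* In this proof $\|\cdot\|_r$ is the norm of $L^r(\mu)$. For a word $\alpha=(i_1,\dots,i_k)$, let $F_\alpha=F_{i_1}\cdots F_{i_k}$, with the empty product equal to $1$. On $\mathbb D$,
$$
\sum_{|\alpha|=k}|F_\alpha|^2=\Big(\sum_i|F_i|^2\Big)^k\le1 .
$$
Lemma 2 therefore gives
$$
Z_k:=\sum_{|\alpha|=k}\|1_S\hat F_\alpha\|_4^2\le\sum_{|\alpha|=k}\|\hat F_\alpha\|_8^2\le1. \tag{10}
$$

Since $Z_0=e^{-q/2}>0$, the sequence cannot double forever. Let $k$ be the first index with $Z_{k+1}\le2Z_k$. Then $Z_k\ge Z_0$.

Give a word $\alpha$ of length $k$ the probability $\pi_\alpha=\|1_S\hat F_\alpha\|_4^2/Z_k$. When $\pi_\alpha>0$, define
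$$
d\nu_\alpha=\frac{1_S|\hat F_\alpha|^4}{\|1_S\hat F_\alpha\|_4^4}\,d\mu,\qquad
V_\alpha=\sum_i\|\hat F_i\|_{L^4(\nu_\alpha)}^2,\qquad
W_\alpha=\frac{\|\hat F_\alpha\|_8^2}{\|1_S\hat F_\alpha\|_4^2}.
$$
We have
$$
\|1_S\hat F_\alpha\hat F_i\|_4^2=\|1_S\hat F_\alpha\|_4^2\,\|\hat F_i\|_{L^4(\nu_\alpha)}^2,
$$
and words with $\pi_\alpha=0$ contribute nothing to $Z_{k+1}$. Together with (10), this yields
$$
\sum_\alpha\pi_\alpha V_\alpha=\frac{Z_{k+1}}{Z_k}\le2,\qquad
\sum_\alpha\pi_\alpha W_\alpha\le\frac1{Z_k}\le e^{q/2}.
$$
So some $\alpha$ with $\pi_\alpha>0$ satisfies $V_\alpha/2+e^{-q/2}W_\alpha\le2$. For this word, $V_\alpha\le4$ and $W_\alpha\le2e^{q/2}$. By Jensen's inequality,
$$
\mathrm{KL}(\nu_\alpha)\le\log\int\Big(\frac{d\nu_\alpha}{d\mu}\Big)^2d\mu\le4\log W_\alpha\le2q+3 .
$$
Take $\nu=\nu_\alpha$. ∎

### B. A coupling inequality

The coupling in Step 1 below is due to Marton [20]; see also Dembo [21]. We include its proof, and then derive the weighted form that we need.

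**Lemma 4.** *Let $\nu,\nu'$ be probability measures with $\mathrm{KL}(\nu)<\infty$ and $d\nu'/d\mu\le2$. Put $H^2=8(\mathrm{KL}(\nu)+\mathrm{KL}(\nu'))$. Let $p\ge8$ and $1/r=1/2-2/p$. There is a coupling of $\omega\sim\nu$ and $\omega'\sim\nu'$ such that all bounded nonnegative functions $\varphi_l,\chi_l$ satisfy*
$$
\mathsf E\sum_l\varphi_l(\omega)\,|\omega_l-\omega_l'|\,\chi_l(\omega')
\le3H\sqrt p\,\Big(\sum_l\|\varphi_l\|_{L^r(\nu)}^2\Big)^{1/2}\max_l\delta_l\|\chi_l\|_{L^p(\nu')} .
$$

*Proof. Step 1: the coupling.* Construct the coordinates in order, and let $\mathcal F_l$ be generated by $(\omega_{\le l},\omega'_{\le l})$. Given $\mathcal F_{l-1}$, let $g$ be the $\mu_l$-density of the conditional law of $\omega_l$ given $\omega_{<l}$ under $\nu$. Define $g'$ in the same way from $\nu'$ and $\omega'_{<l}$. Draw $(\omega_l,\omega_l')$ from the maximal coupling of these two laws.

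Let $E_l=\{\omega_l\ne\omega'_l\}$. Then $\Pr(E_l\mid\mathcal F_{l-1},\omega_l)=(1-g'/g)_+(\omega_l)$. Its second moment given $\mathcal F_{l-1}$ is
$$
\int_{g>g'}\frac{(g-g')^2}{g}\,d\mu_l\le4\int_{g>g'}\big(\sqrt g-\sqrt{g'}\big)^2d\mu_l .
$$
Add the symmetric bound for $\omega'_l$. The sum is at most
$$
8\int(\sqrt g-1)^2d\mu_l+8\int(\sqrt{g'}-1)^2d\mu_l\le8\int(g\log g+g'\log g')\,d\mu_l,
$$
where we used $\log g\ge2(1-g^{-1/2})$.

By construction, $\omega_{>l}$ is conditionally independent of $\mathcal F_l$ given $\omega_{\le l}$. Thus $\Pr(E_l\mid\omega)=\Pr(E_l\mid\omega_{\le l})$, and likewise for $\omega'$. Jensen's inequality and the chain rule for relative entropy give
$$
\sum_l\mathsf E\big[\Pr(E_l\mid\omega)^2+\Pr(E_l\mid\omega')^2\big]\le H^2. \tag{11}
$$

*Step 2: products.* Let $a,b\in(2,\infty)$ satisfy $1/a+1/b=1/2$. Suppose that nonnegative functions $\varphi,\chi$ have $\|\varphi\|_{L^a(\nu)}=\|\chi\|_{L^b(\nu')}=1$. Young's inequality gives
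$$
\varphi(\omega)\chi(\omega')\le\tfrac2a\,\varphi(\omega)^{a/2}+\tfrac2b\,\chi(\omega')^{b/2}.
$$
Each power on the right depends on only one realization and has $L^2$ norm one. Therefore
$$
\mathsf E\,1_{E_l}\varphi(\omega)\chi(\omega')\le\tfrac2a\|\Pr(E_l\mid\omega)\|_{L^2}+\tfrac2b\|\Pr(E_l\mid\omega')\|_{L^2} .
$$
Rescale, sum over $l$, and use Cauchy–Schwarz and (11). For any nonnegative families this gives
$$
\mathsf E\sum_l1_{E_l}\varphi_l(\omega)\chi_l(\omega')\le H\Big(\sum_l\|\varphi_l\|_{L^a(\nu)}^2\Big)^{1/2}\max_l\|\chi_l\|_{L^b(\nu')}. \tag{12}
$$

*Step 3: the size of a change.* Lines with $\delta_l=0$ contribute nothing, and we omit them. Put $\xi_l=|\omega_l-\mathsf E_\mu\omega_l|/\delta_l$, so that $\int e^{\xi_l^2}d\mu_l\le2$. Let $h_l$ be the $\mu_l$-density of the $l$-th marginal of $\nu$. Split $\xi_l=\xi_l^-+\xi_l^+$, where
$$
\xi_l^+=\xi_l\,1\{h_l>e^{2+\xi_l^2/2}\}.
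$$

Since $\sup_{t\ge0}t^pe^{-t^2/2}=(p/e)^{p/2}$ and $p\ge8$,
$$
\mathsf E_\nu(\xi_l^-)^p\le e^2\int\xi_l^pe^{\xi_l^2/2}d\mu_l\le2e^2(p/e)^{p/2}\le p^{p/2}.
$$
The marginal densities of $\nu'$ are at most $2$, so the same calculation gives $\mathsf E_{\nu'}\xi_l^p\le p^{p/2}$.

Where $\xi_l^+\ne0$, we have $\xi_l^2\le2\log h_l$ and $\log h_l\ge2$. Hence $h_l(\xi_l^+)^2\le4(h_l\log h_l-h_l+1)$ there. This also holds elsewhere, because the right side is nonnegative. Relative entropy with respect to a product measure dominates the sum of the marginal relative entropies. Thus
$$
\sum_l\mathsf E_\nu(\xi_l^+)^2\le4\,\mathrm{KL}(\nu)\le H^2. \tag{13}
$$

*Step 4: conclusion.* We have
$$
|\omega_l-\omega'_l|\le\delta_l\big[1_{E_l}\xi_l^-(\omega)+1_{E_l}\xi_l(\omega')+\xi_l^+(\omega)\big].
$$
Let $P=\big(\sum_l\|\varphi_l\|^2_{L^r(\nu)}\big)^{1/2}\max_l\delta_l\|\chi_l\|_{L^p(\nu')}$. We bound the three resulting sums.

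- Apply (12) to $\varphi_l\xi_l^-$ and $\delta_l\chi_l$, with $1/a=1/r+1/p$ and $b=p$. By Hölder's inequality, the first sum is at most $H\sqrt p\,P$.
- Apply (12) to $\varphi_l$ and $\delta_l\xi_l\chi_l$, with $a=r$ and $b=p/2$. The second sum has the same bound.
- By Cauchy–Schwarz and (13), the third sum is at most $H\big(\sum_l\delta_l^2\,\mathsf E\,\varphi_l(\omega)^2\chi_l(\omega')^2\big)^{1/2}$. This is at most $HP$, because $1/r+1/p\le1/2$. ∎

### C. Proof of Theorem 1

Let $p=128\kappa^2$ and $1/r=1/2-2/p$. Extend $x$ and $T$ by zero outside $\mathcal G$. Both are bounded, so all moments below are finite.

Fix a unit vector $v=(v_1,v_2)$ and a level $\lambda>0$. Suppose that the event
$$
S=\mathcal G\cap\{\operatorname{Re}v^\top(z-\bar z)\ge\lambda\}
$$
has probability $e^{-q}>0$.

*Step 1: polynomial expansion of the sensitivity.* For $k\ge0$, define the vector of polynomials
$$
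T^{(k)}(\zeta,\zeta')=U\big(I-N(\zeta')N(\zeta)\big)^kN(\zeta')U^\top\big(v_1+\operatorname{diag}(\zeta)v_2\big)-1_{\{k=0\}}v_2 .
$$
Since $U$ is real, $N(\operatorname{conj}\omega)=N(\omega)^*$. On $\mathcal G$, the spectrum of $N^*N$ lies in $[\kappa^{-2},1]$, so $N^{-1}=\sum_k(I-N^*N)^kN^*$. Consequently,
$$
T=\sum_{k\ge0}\hat T^{(k)},\qquad\|\hat T^{(k)}\|\le3e^{-k/\kappa^2}\qquad\text{on }\mathcal G. \tag{14}
$$

On $\mathbb D$ we have $\|N(\zeta)\|,\|N(\zeta')\|\le10$, and hence
$$
\|T^{(k)}\|\le110\cdot101^k+1\le111^{k+1}.
$$
The family $F_{k,l}=200^{-(k+1)}T_l^{(k)}$ therefore satisfies the hypothesis of Lemma 3. We obtain a measure $\nu$ concentrated on $S$, with $\mathrm{KL}(\nu)\le2q+3$ and
$$
\Big(\sum_l\|\hat T_l^{(k)}\|_{L^4(\nu)}^2\Big)^{1/2}\le2\cdot200^{k+1}\qquad\text{for all }k. \tag{15}
$$

*Step 2: interpolation.* Let $\theta=8/p=1/(16\kappa^2)$, so that $1/r=(1-\theta)/2+\theta/4$. Since $\nu(\mathcal G)=1$, estimate (14) gives
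$$
\Big(\sum_l\|\hat T_l^{(k)}\|_{L^2(\nu)}^2\Big)^{1/2}\le3e^{-k/\kappa^2}.
$$
Combine this with (15) by Hölder's inequality, first in $\omega$ and then in $l$:
$$
\Big(\sum_l\|\hat T_l^{(k)}\|_{L^r(\nu)}^2\Big)^{1/2}
\le\big(3e^{-k/\kappa^2}\big)^{1-\theta}\big(2\cdot200^{k+1}\big)^\theta
\le5e^{-k/(2\kappa^2)} .
$$
The last inequality uses $1-\theta\ge15/16$ and $\log200<5.3$. Summing over $k$ yields
$$
\Big(\sum_l\|T_l\|_{L^r(\nu)}^2\Big)^{1/2}\le15\kappa^2. \tag{16}
$$
Mixed norms of this kind appear in the annealed estimates of homogenization theory [22]. Estimate (16) holds on an arbitrary graph, under a measure concentrated on the rare event $S$.

*Step 3: the tail bound.* Let $\nu'=\Pr_{\mathcal G}$, whose density is at most $2$. In Lemma 4,
$$
H^2\le8(2q+3+\log2)\le16(q+2).
$$
Both coupled realizations lie in $\mathcal G$. By the definition of $S$, identity (3), Lemma 4 and (16),
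$$
\lambda\le\mathsf E\operatorname{Re}v^\top\big(z(\omega)-z(\omega')\big)\le45H\sqrt p\,\kappa^2\Lambda_p\le C\kappa^3\Lambda_p\sqrt{q+2}.
$$
If $\Lambda_p=0$, every such event $S$ is null and $\varsigma=0$. Otherwise,
$$
\mu(S)\le\exp\Big(2-\frac{\lambda^2}{(C\kappa^3\Lambda_p)^2}\Big).
$$
Apply this to $\pm v$ and $\pm\mathrm jv$, and divide by $\Pr(\mathcal G)\ge1/2$. In both cases,
$$
\varsigma\le C\kappa^3\Lambda_p. \tag{17}
$$

*Step 4: parts (a) and (c).* The moment bound for sub-Gaussian variables gives $(\mathsf E_{\mathcal G}|x_l|^{2p})^{1/(2p)}\le|\bar x_l|+C\sqrt p\,\varsigma$. With (17),
$$
\Lambda_p\le\Lambda_{2p}\le\max_l\delta_l|\bar x_l|+C\kappa^4\delta\Lambda_p. \tag{18}
$$
If $\delta\le c\kappa^{-4}$, the last term can be absorbed on the left. Together with (17), this proves (c).

In general, $\delta\le3$ and $\max_l\delta_l|\bar x_l|\le\Lambda_p$, so (18) gives $\Lambda_{2p}\le C\kappa^4\Lambda_p$. Put $\vartheta=1/(2p-1)$, so that $1/p=\vartheta+(1-\vartheta)/(2p)$. Hölder's inequality gives
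$$
\Lambda_p\le\Lambda^{\vartheta}\Lambda_{2p}^{1-\vartheta}\le\Lambda^\vartheta\big(C\kappa^4\Lambda_p\big)^{1-\vartheta}.
$$
Hence $\Lambda_p\le(C\kappa^4)^{2p-2}\Lambda$. Together with (17), this proves (a).

*Step 5: part (b).* Fix $l$. Let $\omega,\omega',\omega''$ each have law $\mu$, agree outside coordinate $l$, and have independent $l$-th coordinates. Whenever all three lie in $\mathcal G$, identity (2) gives
$$
|x_l(\omega)-x_l(\omega')|\le\kappa|\omega_l-\omega_l'|\,|x_l(\omega')|,\qquad|x_l(\omega)|\le3\kappa|x_l(\omega')|. \tag{19}
$$
The same holds for every ordered pair among the three realizations. A similar single-line comparison appears in [7, Lemma 2.4].

If $\Pr(\mathcal G)=1$, then (4) and (19) give, almost surely,
$$
|\omega_l-\omega_l'|\,|x_l(\omega'')|\le3\kappa\big(|x_l(\omega)-x_l(\omega')|+|y_l(\omega)-y_l(\omega')|\big).
$$
The right side has $\psi_2$-norm at most $12\kappa\varsigma$. The variable $x_l(\omega'')$ is independent of $(\omega_l,\omega_l')$. So the conditional expectation of the left side given $\omega_l$ is at least $|\omega_l-\mathsf E\omega_l|\,\mathsf E|x_l|$. Conditional expectation does not increase the $\psi_2$-norm, and therefore $\delta_l\,\mathsf E|x_l|\le12\kappa\varsigma$. Maximizing over $l$ proves (b). ∎

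### D. Proof of Theorem 2

Let $M=\max_l\mathsf E_{\mathcal G}|x_l|$, and let $X_l$ equal $x_l$ on $\mathcal G$ and zero elsewhere. Applying (2) to the pair $(\omega^\circ,\omega)$ and taking expectations gives
$$
\Pr(\mathcal G)\,(\bar x-x^\circ)=-\Gamma^\circ g,\qquad g_l=\mathsf E\big[(\omega_l-\omega_l^\circ)X_l\big]. \tag{20}
$$
Applying (2) to the pair $(\omega,\omega^\circ)$ gives $|X_l|\le3\kappa\|x^\circ\|\le3\kappa\sqrt m\,\|x^\circ\|_\infty$.

Take $\omega,\omega',\omega''$ as in Step 5 above. By symmetry,
$$
g_l=\tfrac12\,\mathsf E\big[(\omega_l-\omega_l')\big(X_l(\omega)-X_l(\omega')\big)\big].
$$
If all three realizations lie in $\mathcal G$, then (19) gives
$$
|X_l(\omega)-X_l(\omega')|\le3\kappa^2|\omega_l-\omega_l'|\,|X_l(\omega'')|.
$$
The complementary event has probability at most $3\Pr(\mathcal G^c)$. Using independence and $\mathsf E|\omega_l-\omega_l'|^2=2\sigma_l^2$, we obtain
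$$
|g_l|\le3\kappa^2\sigma_l^2\Pr(\mathcal G)M+18\kappa\sqrt m\,\Pr(\mathcal G^c)\|x^\circ\|_\infty .
$$
Each row of $\Gamma^\circ$ has $\ell_1$ norm at most $\kappa\sqrt m$. Thus (20) and $\Pr(\mathcal G)\ge1/2$ yield
$$
\|\bar x-x^\circ\|_\infty\le3\kappa^2\Delta M+36\kappa^2\Delta\|x^\circ\|_\infty. \tag{21}
$$

By Theorem 1(c), $\varsigma\le C\kappa^3\delta\|\bar x\|_\infty$. For small enough $c$, this gives $M\le\|\bar x\|_\infty+\varsigma\le2\|\bar x\|_\infty$. If also $\kappa^2\Delta\le1/48$, then (21) implies $\|\bar x\|_\infty\le2\|x^\circ\|_\infty$. Consequently,
$$
\|\bar x-x^\circ\|_\infty\le48\kappa^2\Delta\|x^\circ\|_\infty,\qquad\varsigma\le C\kappa^3\delta\|x^\circ\|_\infty .
$$
The bound $\Pr_{\mathcal G}(\|x-\bar x\|_\infty>t\varsigma)\le2me^{-t^2}$ completes the proof. ∎
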